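# Admissible Procedures Minimize Nonstandard Posterior Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite decision problem, a procedure that minimizes Bayes risk also minimizes posterior risk at every observation of positive probability. For infinite problems, Duanmu and Roy characterized extended admissibility by Bayes optimality under a nonstandard prior, and Duanmu, Roy and Schrittesser did the same for admissibility. The posterior of such a prior can, however, reject the procedure's action at every observation. We show that a better prior exists. For dominated models with lower semicontinuous loss, a procedure is admissible if and only if every countable set of parameters is charged by a nonstandard prior under which the procedure has minimal Bayes risk and, almost surely, takes an action of exactly minimal posterior risk. No compactness, convexity or boundedness is assumed. A corresponding theorem holds for extended admissibility. For Borel problems, semicontinuity can be omitted if and only if every $\mathbf\Sigma^1_2$ set of reals is Lebesgue measurable. We also remove the finite-risk hypothesis from the Duanmu–Roy theorem in arbitrary decision problems.

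## 1. Introduction

Since Wald [23], complete class theorems have been read as saying that a statistician who avoids dominated procedures behaves like a Bayesian. There are two things this can mean. Before seeing data, a Bayesian chooses a procedure of minimal Bayes risk. After seeing data, she chooses an action of minimal posterior risk. For an ordinary prior, Fubini's theorem makes the two descriptions essentially equivalent.

Ordinary priors do not account for all admissible procedures. Duanmu and Roy [9] showed that nonstandard priors do. Among procedures of finite risk, extended admissibility is equivalent to having Bayes risk within an infinitesimal of optimal under some nonstandard prior. Duanmu, Roy and Schrittesser [10] then characterized admissibility by exact optimality under a prior that charges every standard parameter.

Both theorems concern only the first description. Their competitors are the standard procedures, while the posterior rule of a nonstandard prior is usually not standard, so Fubini's theorem no longer supplies the second description. The loss is real. In Example 8.1, an admissible test is exactly Bayes under a prior of the kind provided by [10]. The test always accepts the null hypothesis, although the posterior probability of that hypothesis is infinitesimal at every real observation.

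We prove that one prior can serve both purposes. Suppose that the model has densities, so that one can condition on a single observation, and that the loss is lower semicontinuous in the action. Every admissible procedure of finite risk is then exactly Bayes under a nonstandard prior for which, with probability one, the action taken is exactly optimal for the posterior given the data observed. The parameter space is an arbitrary set, the action space is any Polish space, and the procedure may be randomized. The posterior is computed from the original likelihood, with no discretization of the data.

The obstacle is that a change of action at finitely many observations usually has no effect on risk, so admissibility does not directly constrain it. We adapt the monotonicity principle of optimal transport to show that, off one null set, no combination of such changes and ordinary changes of procedure is an improvement. Separation and saturation then produce the prior.

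### 1.1. Overview of the paper

Section 2 fixes the setting, and Section 3 reviews earlier results.

Section 4 proves a separation lemma and extends the Duanmu–Roy theorem to infinite risk.

Section 5 contains the main results, Theorems 5.5 and 5.6.

Section 6 derives consequences that mention no nonstandard objects.

Section 7 determines the set-theoretic strength of the main results without semicontinuity.

Sections 8 and 9 give examples and remarks. A measure-theoretic dichotomy is proved in Appendix A.

## 2. Standard preliminaries

A decision problem consists of a nonempty set $\Theta$, measurable spaces $X$ and $A$, probability measures $(P_\theta)_{\theta\in\Theta}$ on $X$, and a loss $\ell:\Theta\times A\to[0,\infty]$ that is measurable in the action. A *procedure* is a Markov kernel from $X$ to $A$, and $\mathcal D$ is the convex set of all procedures. The risk is
$$r(\theta,\delta)=\iint \ell(\theta,a)\,\delta(x,da)\,P_\theta(dx)\in[0,\infty].$$
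Throughout, $\delta_0$ is the procedure under study and $r_0=r(\cdot,\delta_0)$. It has *finite risk* if $r_0$ is real-valued. We write $[z]$ for the point mass at $z$ and $\mathcal M_1(A)$ for the probability measures on $A$, and we set $0\cdot\infty=0$.

### 2.1. Admissibility

**Definition 2.1.** For $\epsilon\ge0$, a procedure $\delta$ *$\epsilon$-dominates* $\delta_0$ if $r(\cdot,\delta)\le r_0-\epsilon$ and $r(\cdot,\delta)\ne r_0$. We call $\delta_0$ *admissible* among $\mathcal C\subseteq\mathcal D$ if no member of $\mathcal C$ $0$-dominates it. We call it *extended admissible* among $\mathcal C$ if no member $\epsilon$-dominates it for any $\epsilon>0$. When $\mathcal C$ is not mentioned, it is $\mathcal D$.

### 2.2. Posterior risk

**Condition DM** (dominated model). $X$ and $A$ are Polish, and each $P_\theta$ has a Borel density $f_\theta:X\to[0,\infty)$ with respect to a $\sigma$-finite measure $\nu$.

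For a finitely supported prior $\pi$, put
$$m_\pi(x)=\sum_\theta\pi\{\theta\}f_\theta(x),\qquad L_\pi(x,a)=\sum_\theta\pi\{\theta\}f_\theta(x)\ell(\theta,a).$$
When $m_\pi(x)>0$, the *posterior risk* of $a$ is $R_\pi(a\mid x)=L_\pi(x,a)/m_\pi(x)$.

Replacing $\nu$ by an equivalent measure multiplies $m_\pi$ and $L_\pi$ by a positive function of $x$, which affects none of our statements. In proofs we therefore take $\nu$ to be a probability measure.

Let $Z=X\times A$, and let $\mathcal G$ be the set of probability measures on $Z$ with first marginal $\nu$. In the weak topology, $\mathcal G$ is Polish, and it is compact if $A$ is. By disintegration, its members are the measures $\nu\otimes\delta$ with $\delta\in\mathcal D$. The risk of the corresponding procedure is
$$r(\theta,\gamma)=\int c_\theta\,d\gamma,\qquad\text{where }c_\theta(x,a)=f_\theta(x)\ell(\theta,a).$$
Put $\gamma_0=\nu\otimes\delta_0$. A Borel set $\Gamma\subseteq Z$ is *full* if $(P_\theta\otimes\delta_0)(\Gamma)=1$ for every $\theta$. This holds in particular if $\gamma_0(\Gamma)=1$.

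### 2.3. Semicontinuity

**Condition SC** (semicontinuity). At least one of the following holds:

- (a) $\ell(\theta,\cdot)$ is lower semicontinuous for every $\theta$.
- (b) $\Theta$ is a separable metric space and every risk function is lower semicontinuous.

Alternative (a) is automatic for a countable discrete action space. By Fatou's lemma, (b) holds on a separable metric space whenever $f_\theta(x)$ and $\ell(\theta,a)$ are lower semicontinuous in $\theta$.

The first part of the next lemma is due to Halmos and Savage [12].

**Lemma 2.2.** *Assume (DM), and let $\delta_0$ have finite risk.*

1. *There is a countable $S_1\subseteq\Theta$ such that $X_1=\bigcup_{\theta\in S_1}\{f_\theta>0\}$ has probability one under every $P_\theta$.*
2. *Under (SC), there is a countable $S_2\subseteq\Theta$ such that, for all $\delta\in\mathcal D$ and rational $\epsilon\ge0$, the inequality $r(\cdot,\delta)\le r_0-\epsilon$ holds on $\Theta$ whenever it holds on $S_2$.*

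*Proof.* For (1), choose a countable $S_1$ maximizing $\nu(X_1)$. Every $f_\theta$ then vanishes almost everywhere off $X_1$.

Assume (SC)(a). If $k$ is bounded and continuous on $A$, then $\gamma\mapsto\int f_\theta(x)k(a)\,d\gamma$ is continuous on $\mathcal G$. Indeed, $f_\theta$ is an $L^1(\nu)$-limit of bounded continuous functions, and every $\gamma$ has marginal $\nu$. Since $\ell(\theta,\cdot)$ is an increasing limit of nonnegative such $k$, the function $r(\theta,\cdot)$ is lower semicontinuous. For each rational $\epsilon$, the sets $\{\gamma:r(\theta,\gamma)>r_0(\theta)-\epsilon\}$ are thus open, and countably many of them have the same union as all of them. Let $S_2$ consist of the parameters used.

Assume (SC)(b). Choose $S_2$ so that the graph of $r_0$ over $S_2$ is dense in the whole graph. Given $\theta$, take $\theta_k\in S_2$ with $\theta_k\to\theta$ and $r_0(\theta_k)\to r_0(\theta)$. Then $r(\theta,\delta)\le\liminf_k r(\theta_k,\delta)\le r_0(\theta)-\epsilon$. ∎

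## 3. Prior work

Classical theorems that describe an admissible procedure observation by observation need considerable structure. Sacks [20] and Berger and Srinivasan [4] obtain generalized Bayes representations in exponential families. Brown [7] treats finite sample spaces by stepwise Bayes procedures. Brown [8, App. 4A] shows that admissible procedures are almost everywhere limits of Bayes procedures when the densities are positive and the loss is lower semicontinuous, strictly convex and coercive on a closed convex Euclidean action space.

Under compactness assumptions on the procedures, Stein [22] and Le Cam [18] obtain priors with arbitrarily small excess Bayes risk, and hence approximate posterior optimality. Such priors need not exist in our setting (Example 8.2).

The theorems that dispense with this structure are stated in terms of Bayes risk. Heath and Sudderth [13] use finitely additive priors for bounded losses. Schervish, Seidenfeld, Stern and Kadane [21] allow unbounded and infinite losses, and admit finitely additive randomization as well. For finite parameter spaces, Kambhampati [15] gives a lexicographic characterization. The two results closest to ours are the following, in the terminology of Definition 4.1.

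**Theorem 3.1** (Duanmu and Roy [9, §5.2]). *Let $\mathcal C$ be the set of finite mixtures of nonrandomized procedures of finite risk. A procedure of finite risk is extended admissible among $\mathcal C$ if and only if it is nonstandard Bayes among $\mathcal C$ under some hyperfinite prior.*

**Theorem 3.2** (Duanmu, Roy and Schrittesser [10]). *A member of a convex class of finite-risk procedures is admissible in that class if and only if it is exactly Bayes in that class under a hyperfinite prior charging every $\theta\in\Theta$.*

Removing finite risk from Theorem 3.1 is proposed in [9, §9(iii)]. The minimax theorem of [11] allows infinite risk but does not characterize extended admissibility.

Our passage from risk to single observations follows the monotonicity principle of Beiglböck and Griessler [3]. It says that an optimizer of a linear problem over measures is concentrated on a set that admits no finite improvement. That principle rests on a dichotomy derived in [2] from Kellerer's duality theorem [17]. Here we must also allow changes of the entire procedure in each finite improvement, and in Section 7 we need the dichotomy for coanalytic sets.

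## 4. Nonstandard Bayes

We work in a polysaturated nonstandard extension of a superstructure containing the problem; see the appendices of [9]. Stars on standard objects are mostly omitted. We write $s\lessapprox t$ if $s\le t+\eta$ for some infinitesimal $\eta$.

A *hyperfinite prior* $\Pi$ is an element of the extension of the set of finitely supported priors. It *charges* $\theta$ if $\Pi\{\theta\}>0$. Transfer defines $m_\Pi$, $L_\Pi$, $R_\Pi$ and
$$r(\Pi,\delta)=\sum_t\Pi\{t\}\,r(t,\delta).$$
The value $\infty$ is distinct from, and greater than, every hyperreal number.

**Definition 4.1.** The procedure $\delta_0$ is *nonstandard Bayes* under $\Pi$ among $\mathcal C$ if $r(\Pi,\delta_0)\ne\infty$ and there is an infinitesimal $\eta\ge0$ such that $r(\Pi,\delta_0)\le r(\Pi,\delta)+\eta$ for all $\delta\in\mathcal C$. It is *exactly Bayes* if one can take $\eta=0$.

### 4.1. Separation by finitely supported priors

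A *cone* on a set $I$ is a set of functions $I\to(-\infty,\infty]$ closed under finite nonnegative linear combinations. Call it *safe* if its only nonpositive member is $0$. For finitely supported $\pi:I\to[0,\infty)$, write $\langle\pi,g\rangle=\sum_\theta\pi(\theta)g(\theta)$.

For real-valued functions, part (1) below is the finite step in [10], which goes back to [1]. Part (2) has the form of Stein's condition [22].

**Lemma 4.2.** *Let $\mathcal K$ be a safe cone on $I$, let $g_1,\dots,g_m\in\mathcal K$, and let $F\subseteq I$ be finite and nonempty.*

1. *There is a finitely supported $\pi\ge0$ with $\pi\ge1$ on $F$ and $\langle\pi,g_j\rangle\ge0$ for all $j$.*
2. *Let $(h_y)_{y\in Y}$ be a family in $\mathcal K$ indexed by a compact convex subset of a Hausdorff topological vector space. Suppose that each $y\mapsto h_y(\theta)$ is convex and lower semicontinuous, and that $h_{y_0}=0$ for some $y_0$. For every $\epsilon>0$, one can require in (1) that also $\langle\pi,h_y\rangle\ge-\epsilon$ for all $y$.*

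*Proof.* We treat both parts together, taking $Y=\{y_0\}$ for (1). If some $g_j$ is infinite at a point, add that point to $F$ and discard $g_j$. The remaining functions generate a closed cone $C$ in a finite-dimensional space, on which we fix a norm.

Every unit vector of $C$ is positive somewhere. By compactness, there are a finite $J_0\supseteq F$ and $c>0$ with $\max_{J_0}p\ge c\|p\|$ for all $p\in C$. Each $h_y(\theta)$ is bounded below in $y$, so
$$\{(p,y)\in C\times Y:\ p+h_y\le1\text{ on }J_0\}$$
is compact. For finite $J\supseteq J_0$ and $\eta\in(0,1]$, consider its closed subset defined by
$$p+h_y\le\eta\ \text{ on }J,\qquad \langle 1_F,p+h_y\rangle\le-\epsilon.$$
These subsets are directed downward. Their intersection is empty because $\mathcal K$ is safe, so one of them is empty. Fix the corresponding $J$ and $\eta$.

Let $Y'$ be the convex set of $y$ for which $h_y$ is finite on $J$. Minimize $\langle 1_F,p+h_y\rangle$ over $C\times Y'$ subject to $p+h_y\le\eta$ on $J$. This convex program has value in $[-\epsilon,0]$, and $(0,y_0)$ satisfies its finitely many constraints strictly. It therefore has Lagrange multipliers $\lambda\ge0$ on $J$. For $\pi=1_F+\lambda$, we obtain
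$$\langle\pi,p+h_y\rangle\ge-\epsilon\qquad(p\in C,\ y\in Y').$$
Taking $y=y_0$ and scaling $p$ gives $\langle\pi,p\rangle\ge0$ on $C$. This proves (1).

For (2), apply (1) with $J$ in place of $F$ to get $\pi'$. Choose $\tau>0$ with $\tau\langle\pi',h_y\rangle\ge-\epsilon$ on $Y$. Then $\langle\pi+\tau\pi',h_y\rangle$ is at least $-2\epsilon$ on $Y'$ and is infinite elsewhere. Since $\epsilon$ was arbitrary, (2) follows. ∎

### 4.2. Infinite risk

The next theorem assumes neither (DM) nor (SC). It contains Theorems 3.1 and 3.2.

**Theorem 4.3.** *Let $\mathcal C\subseteq\mathcal D$ be convex, with no restriction on its risk functions.*

1. *If $r_0\not\equiv\infty$, then $\delta_0$ is extended admissible among $\mathcal C$ if and only if it is nonstandard Bayes among $\mathcal C$ under some hyperfinite prior.*
2. *If $\delta_0$ has finite risk, then it is admissible among $\mathcal C$ if and only if it is exactly Bayes among $\mathcal C$ under a hyperfinite prior charging every $\theta\in\Theta$.*

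*Proof.* On $I=\{r_0<\infty\}$, put $e_\delta=r(\cdot,\delta)-r_0$.

Suppose that $\delta_0$ is extended admissible, and let $\epsilon>0$. By convexity of $\mathcal C$, a nontrivial nonnegative combination of the functions $e_\delta+\epsilon$ is a positive multiple of one of them. It cannot be nonpositive, so these functions generate a safe cone. Lemma 4.2 and normalization give a finitely supported prior on $I$ under which any finitely many given members of $\mathcal C$ improve on $\delta_0$ by at most $\epsilon$. Saturation, applied to the pair consisting of the prior and $\epsilon$, gives the forward implication in (1).

If $\delta_0$ is admissible and has finite risk, the functions $e_\delta$ generate a safe cone on $\Theta$. By Lemma 4.2, the conditions $\pi\{\theta\}>0$ and $\langle\pi,e_\delta\rangle\ge0$, for $\theta\in\Theta$ and $\delta\in\mathcal C$, are finitely satisfiable. Saturation gives the forward implication in (2).

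For the converses, a domination inequality transfers to all of ${}^*\Theta$. Domination by $\epsilon>0$ lowers every Bayes risk other than $\infty$ by at least $\epsilon$. Domination that is strict at $\theta$ lowers it by at least $\Pi\{\theta\}(r_0(\theta)-r(\theta,\delta))$. ∎

## 5. Nonstandard posterior Bayes

In this section, (DM) holds and $\delta_0$ has finite risk.

**Definition 5.1.** The procedure $\delta_0$ is *exactly posterior Bayes* under $\Pi$ if there is a full set $\Gamma$ such that, for all $(x,a)\in\Gamma$, we have $m_\Pi(x)>0$, $R_\Pi(a\mid x)\neq\infty$, and
$$R_\Pi(a\mid x)\le R_\Pi(b\mid x)\qquad\text{for every }b\in A.$$
It is *nearly posterior Bayes* if this holds with $\lessapprox$ in place of $\le$.

The exceptional set does not depend on $b$. For a randomized procedure, the inequality is required of the action actually drawn.

### 5.1. Pointwise deviations

Let (LM) denote the statement that every $\mathbf\Sigma^1_2$ set of reals, that is, every projection of a coanalytic set, is Lebesgue measurable. It is used only in Section 7.

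The Borel case of the following lemma is essentially [2, Prop. 2.1], in the form used in [3]. Both cases are proved in Appendix A.

**Lemma 5.2.** *Let $E,Y$ be standard Borel spaces, let $\mu$ be a probability measure on $E$, and let $W\subseteq E^n\times Y$. Suppose that $W$ is Borel, or that $W$ is coanalytic and (LM) holds. Then one of the following is true:*

1. *There is a Borel $\mu$-null set $N$ such that every $(z_1,\dots,z_n,y)\in W$ has some $z_i\in N$.*
2. *There is a nonzero finite measure, concentrated on a Borel subset of $W$, whose $n$ marginals on $E$ are each at most $\mu$.*

Fix a nonempty $I\subseteq\Theta$, and assume that $I$ is countable or that the loss is real-valued. Then
$$Z_0=\{z\in Z:\ c_\theta(z)<\infty\text{ for all }\theta\in I\}$$
is Borel and $\gamma_0(Z_0)=1$. For $\gamma\in\mathcal G$, $z=(x,a)\in Z_0$ and $q\in\mathcal M_1(A)$, define functions on $I$ by
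$$e_\gamma(\theta)=r(\theta,\gamma)-r_0(\theta),\qquad d_{z,q}(\theta)=\int c_\theta(x,b)\,q(db)-c_\theta(z).$$
The first describes a change of procedure. The second describes replacing $a$ by $q$ at the single observation $x$. For a finitely supported prior on $I$,
$$\langle\pi,e_{\nu\otimes\delta}\rangle=r(\pi,\delta)-r(\pi,\delta_0),\qquad \langle\pi,d_{(x,a),[b]}\rangle=L_\pi(x,b)-L_\pi(x,a).\tag{5.1}$$

For nonempty $\Gamma\subseteq Z_0$, let $\mathcal K(\Gamma)$ be the cone generated by all $e_\gamma$ and all $d_{z,q}$ with $z\in\Gamma$. To parametrize it, put
$$\Omega_n=Z_0^n\times\mathcal M_1(A)^n\times[0,n]^{n+1}\times\mathcal G,\qquad g_w=t_0e_\gamma+\sum_{i=1}^n t_i\,d_{z_i,q_i}$$
for $w=(z,q,t,\gamma)\in\Omega_n$. Each $w\mapsto g_w(\theta)$ is Borel. Since $\mathcal G$ is convex, every member of $\mathcal K(\Gamma)$ has this form for all large $n$, with all $z_i\in\Gamma$.

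The next lemma turns a sufficiently spread-out average of deviations into a procedure.

**Lemma 5.3.** *Let $\rho$ be a finite measure on $\Omega_n$ whose $z_i$-marginals are each at most $\gamma_0$. Then $w\mapsto g_w(\theta)$ has integrable negative part for each $\theta\in I$, and there is $\gamma'\in\mathcal G$ with*
$$e_{\gamma'}(\theta)=\frac1{n(n+1)}\int g_w(\theta)\,\rho(dw)\qquad(\theta\in I).$$

*Proof.* Write $z_i=(x_i,a_i)$ and $s=1/(n(n+1))$. Define measures on $Z$ by
$$\mu^-=s\int\Big(t_0\gamma_0+\sum_i t_i[z_i]\Big)\,\rho(dw),\qquad \mu^+=s\int\Big(t_0\gamma+\sum_i t_i\,[x_i]\otimes q_i\Big)\,\rho(dw).$$
The mass of $\rho$ is at most one, and all coefficients are at most $n$, so $\mu^-\le\gamma_0$. The two measures have the same marginal on $X$. Hence $\gamma'=\gamma_0-\mu^-+\mu^+$ belongs to $\mathcal G$.

We have $\int c_\theta\,d\mu^-\le r_0(\theta)<\infty$, which gives the integrability. Tonelli's theorem, applied to $e_{\gamma'}(\theta)=\int c_\theta\,d\mu^+-\int c_\theta\,d\mu^-$, gives the formula. ∎

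**Lemma 5.4.** *Let $I$ be countable and let $u:I\to[0,\infty)$. Suppose that there are no $\gamma\in\mathcal G$ and $\epsilon>0$ with $e_\gamma\le-\epsilon u$. Then there is a Borel $\Gamma\subseteq Z_0$ with $\gamma_0(\Gamma)=1$ such that no $g\in\mathcal K(\Gamma)$ satisfies $g\le-u$.*

*Proof.* The set $W_n=\{w\in\Omega_n:g_w\le-u\}$ is Borel. Apply Lemma 5.2 with $\mu=\gamma_0$. In the second alternative, with measure $\rho$, Lemma 5.3 would give
$$e_{\gamma'}\le-\frac{\rho(\Omega_n)}{n(n+1)}\,u,$$
contrary to the hypothesis. The first alternative therefore holds, with a null set $N_n$. Take $\Gamma=Z_0\setminus\bigcup_nN_n$. ∎

### 5.2. Nonstandard complete class theorems

We first strengthen the conclusion of Theorem 3.1.

**Theorem 5.5.** *Assume (DM) and (SC), and let $\delta_0$ have finite risk. The following are equivalent:*

1. *$\delta_0$ is extended admissible.*
2. *There are a hyperfinite prior $\Pi$ and a full set $\Gamma$ such that $\delta_0$ is nonstandard Bayes under $\Pi$ and, for all $(x,a)\in\Gamma$ and $b\in A$,*
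$$m_\Pi(x)>0,\qquad L_\Pi(x,a)\ne\infty,\qquad L_\Pi(x,a)\lessapprox L_\Pi(x,b).$$

*Proof.* Theorem 4.3 shows that (2) implies (1). Assume (1), and take $I=S_1\cup S_2$ from Lemma 2.2. By the choice of $S_2$, Lemma 5.4 applies with $u=1$. Intersect the resulting set with $X_1\times A$ to get a full set $\Gamma$.

Fix $\epsilon>0$. A nontrivial nonnegative combination of the functions $e_\gamma+\epsilon$ and $d_{z,q}+\epsilon$, with $z\in\Gamma$, equals $g+t\epsilon$ for some $g\in\mathcal K(\Gamma)$ and $t>0$. If it were nonpositive, we would have $g/(t\epsilon)\le-1$. These functions therefore generate a safe cone.

By Lemma 4.2, some finitely supported prior on $I$ charges any given finite subset of $I$ and makes any finitely many of the differences in (5.1), with $(x,a)\in\Gamma$, at least $-\epsilon$. Saturation gives a hyperfinite prior on ${}^*I$ that charges all of $I$ and bounds all these differences below by one infinitesimal. Finally, $m_\Pi>0$ on $X_1$, and $L_\Pi\neq\infty$ on $Z_0$ by transfer. ∎

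In Theorem 5.5, excess posterior risk is weighted by the marginal density, and Example 8.3 shows that it must be. For admissible procedures, the excess can be made to vanish altogether.

**Theorem 5.6.** *Assume (DM) and (SC), and let $\delta_0$ have finite risk. The following are equivalent:*

1. *$\delta_0$ is admissible.*
2. *For every countable $S\subseteq\Theta$, there is a hyperfinite prior charging every point of $S$ under which $\delta_0$ is both exactly Bayes and exactly posterior Bayes.*

*If the loss is real-valued, these are also equivalent to:*

3. *There is a hyperfinite prior charging every point of $\Theta$ under which $\delta_0$ is exactly Bayes and nearly posterior Bayes.*

*Proof.* $(1\Rightarrow2)$ Take $I=S\cup S_1\cup S_2$. If $e_\gamma\le0$ on $I$, then $r(\cdot,\gamma)\le r_0$ on $\Theta$, and admissibility forces equality. Lemma 5.4 thus applies with $u=1_{\{\theta\}}$ for each $\theta\in I$. Let $\Gamma$ be the intersection of the resulting countably many sets and $X_1\times A$. It is full.

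Suppose that $g\in\mathcal K(\Gamma)$ is nonpositive and $g(\theta)<0$. Then a positive multiple of $g$ is at most $-1_{\{\theta\}}$, which is impossible. So $\mathcal K(\Gamma)$ is safe. By Lemma 4.2 and (5.1), the following conditions on a finitely supported prior on $I$ are finitely satisfiable:
$$\begin{aligned}
&\pi\{\theta\}>0 &&(\theta\in I),\\
&r(\pi,\delta_0)\le r(\pi,\delta) &&(\delta\in\mathcal D),\\
&L_\pi(x,a)\le L_\pi(x,b) &&((x,a)\in\Gamma,\ b\in A).
\end{aligned}\tag{5.2}$$
Saturation gives a hyperfinite prior $\Pi$ on ${}^*I$ satisfying all of them. As before, $m_\Pi(x)>0$ and $L_\Pi(x,a)\ne\infty$ on $\Gamma$. Dividing by $m_\Pi(x)$ proves (2).

$(2\Rightarrow1)$ If $\delta$ dominates $\delta_0$, strictly at $\theta$, then $r(\Pi,\delta)<r(\Pi,\delta_0)$ whenever $\Pi$ charges $\theta$. This contradicts (2) with $S=\{\theta\}$.

$(1\Rightarrow3)$ Take $\Pi$ and $\Gamma$ from (2), and a prior $\Pi_1$ from Theorem 4.3(2). Since the loss is real-valued, each $L_{\Pi_1}(x,a)$ is a hyperreal number. By saturation, there is a hyperreal $\tau\in(0,1/2)$ with
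$$\tau L_{\Pi_1}(x,a)\le m_\Pi(x)/k\qquad((x,a)\in\Gamma,\ k=1,2,\dots).$$
The prior $\Pi'=(1-\tau)\Pi+\tau\Pi_1$ charges every $\theta$, and $\delta_0$ is exactly Bayes under it. On $\Gamma$, we have $m_{\Pi'}(x)\ge m_\Pi(x)/2$ and
$$L_{\Pi'}(x,a)-L_{\Pi'}(x,b)\le\tau L_{\Pi_1}(x,a).$$
Thus $R_{\Pi'}(a\mid x)-R_{\Pi'}(b\mid x)\le2/k$ for every $k$.

$(3\Rightarrow1)$ This follows from Theorem 4.3(2). ∎

The prior in (2) is concentrated on ${}^*I$ with $I$ countable. Choosing other versions of the densities therefore changes its posterior only on a single null set of standard observations.

When $A$ is compact, the same prior can also withstand nonstandard competitors. Taken alone, this is a conclusion of the Stein–Le Cam type. The point of the next theorem is that it is compatible with both exact optimality properties.

**Theorem 5.7.** *Assume (DM) and (SC)(a), let $A$ be compact, and let $\delta_0$ be admissible with finite risk. In Theorem 5.6(2), the prior $\Pi$ and the full set $\Gamma$ can be chosen so that, in addition:*

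1. *There is an infinitesimal $\eta\ge0$, with $\eta/\Pi\{\theta\}$ infinitesimal for all $\theta\in S$, such that $r(\Pi,\delta_0)\le r(\Pi,\Delta)+\eta$ for all $\Delta\in{}^*\mathcal D$.*
2. *$R_\Pi(a\mid x)\lessapprox R_\Pi(b\mid x)$ for all $(x,a)\in\Gamma$ and $b\in{}^*A$.*

*Proof.* Keep $I$ and $\Gamma$ from the preceding proof. Given $z_i=(x_i,a_i)\in\Gamma$ for $i\le n$, apply Lemma 4.2(2) with
$$Y=\mathcal G\times\mathcal M_1(A)^n,\qquad h_{(\gamma,q)}=e_\gamma+\sum_id_{z_i,q_i},\qquad y_0=(\gamma_0,[a_1],\dots,[a_n]).$$
This family is affine, and it is lower semicontinuous by (SC)(a) and the proof of Lemma 2.2.

Vary one coordinate of $y$ at a time, and normalize $\pi$. We obtain a prior satisfying any finitely many of the conditions (5.2), and a number $\eta\ge0$ with $\eta\le\epsilon\,\pi\{\theta\}$ on $F$, such that
$$\langle\pi,e_\gamma\rangle\ge-\eta\ \text{ for all }\gamma,\qquad \langle\pi,d_{z_i,[b]}\rangle\ge-\eta\ \text{ for all }i,b.$$
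Apply saturation to $(\pi,\eta)$, with the quantifiers over $\gamma$ and $b$ inside the transferred formulas. This gives (1), with $\eta/\Pi\{\theta\}$ infinitesimal for all $\theta\in I$. It also gives $L_\Pi(x,a)\le L_\Pi(x,b)+\eta$ on $\Gamma$ for all $b\in{}^*A$. Since $m_\Pi(x)\ge\Pi\{\theta\}f_\theta(x)>0$ for some $\theta\in S_1$, (2) follows. ∎

## 6. Applications to standard decision problems

Exact inequalities transfer back to ordinary priors. In particular, when there are finitely many actions, almost surely no finite record of observations and actions distinguishes an admissible procedure from a Bayes procedure.

**Theorem 6.1.** *Assume (DM) and (SC), and let $\delta_0$ be admissible with finite risk. There is a full set $\Gamma$ such that, for all $(x_1,a_1),\dots,(x_n,a_n)\in\Gamma$ and all finite $B\subseteq A$, some finitely supported prior $\pi$ satisfies*
$$m_\pi(x_i)>0\quad\text{and}\quad R_\pi(a_i\mid x_i)\le R_\pi(b\mid x_i)\qquad(i\le n,\ b\in B).$$

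*Proof.* The hyperfinite prior of Theorem 5.6(2) satisfies these finitely many conditions. Apply transfer. ∎

Birnbaum [5] and Matthes and Truax [19] used limits of Bayes tests to obtain convex acceptance regions in exponential families. Exact posterior optimality gives a short proof that also locates the randomization when the dominating measure charges the boundary.

**Corollary 6.2.** *Let $f_\theta(x)=\exp(\theta\cdot x-\psi(\theta))$ be densities with respect to any $\sigma$-finite measure $\nu$ on $\mathbb R^d$. Suppose that $\Theta\subseteq\mathbb R^d$ contains $0$ and spans $\mathbb R^d$. Let $\varphi$ be the rejection probability of an admissible test of $\theta=0$ against $\theta\ne0$ under $0$–$1$ loss. Then there is a convex set $C$ such that, outside a $\nu$-null set, $\varphi=1$ off $C$ and $\varphi=0$ at every non-extreme point of $C$.*

*Proof.* Apply Theorem 5.6(2) with $S$ consisting of $0$ and a basis contained in $\Theta$. Then $c=L_\Pi(x,\text{reject})$ is constant, and
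$$G(x)=L_\Pi(x,\text{accept})=\sum_{t\ne0}\Pi\{t\}f_t(x)$$
is strictly convex by transfer. The set $C=\{x\in\mathbb R^d:G(x)\le c\}$ is convex, and $G<c$ at its non-extreme points. Outside a null set, $\varphi(x)<1$ implies $G(x)\le c$, and $\varphi(x)>0$ implies $G(x)\ge c$. ∎

Near posterior optimality would not suffice here. In the normal location model, equal prior masses at $0$ and at a nonzero infinitesimal make every test nearly posterior Bayes.

## 7. Borel decision problems

Call a problem satisfying (DM) *Borel* if $\Theta$ is a standard Borel space and both $f_\theta(x)$ and $\ell(\theta,a)$ are real-valued and jointly Borel. We now determine when (SC) can be omitted for all such problems. The relevant statement (LM) follows from Martin's axiom together with the failure of the continuum hypothesis, and it is false in the constructible universe [14].

Take $I=\Theta$, so that $Z_0=Z$. A finite sequence $g_1,\dots,g_k$ of functions on $\Theta$ is a *chain* if, for each $\theta$, the first nonzero term of $g_1(\theta),\dots,g_k(\theta)$, if there is one, is negative.

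**Lemma 7.1.** *Assume (LM). Let $\delta_0$ be admissible with finite risk in a Borel problem, and let $S\subseteq\Theta$ be countable. There is a Borel set $\Gamma$ with $\gamma_0(\Gamma)=1$ such that every chain in $\mathcal K(\Gamma)$ vanishes on $S$.*

*Proof.* Fix $\theta_0\in S$ and integers $n,k$. Let $W\subseteq\Omega_n^k$ consist of those $(w_1,\dots,w_k)$ for which $g_{w_1},\dots,g_{w_k}$ is a chain with some term nonzero at $\theta_0$. The map $(\theta,w)\mapsto g_w(\theta)$ is Borel, so $W$ is coanalytic. Apply Lemma 5.2 to its $nk$ coordinates in $Z$, and suppose that the second alternative gives a measure $\rho$.

We claim, by induction on $j$, that for each $\theta$ we have $g_{w_j}(\theta)=0$ for $\rho$-almost every point. If this is known for all smaller indices, the definition of a chain gives $g_{w_j}(\theta)\le0$ almost everywhere, for each $\theta$. By Lemma 5.3, $\int g_{w_j}\,d\rho$ is a positive multiple of some $e_{\gamma'}$. It is nonpositive, so it vanishes by admissibility. The claim follows.

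At $\theta_0$, the claim contradicts the definition of $W$. Thus the first alternative holds. Remove the resulting null sets for all $\theta_0,n,k$. ∎

**Theorem 7.2.** *Over ZFC, the following are equivalent:*

1. *Every $\mathbf\Sigma^1_2$ set of reals is Lebesgue measurable.*
2. *Theorems 5.5 and 5.6 hold for every Borel problem, without (SC).*
3. *In every Borel problem, every admissible procedure of finite risk is nearly posterior Bayes under some hyperfinite prior.*

*Proof.* $(1\Rightarrow2)$ With $I=\Theta$ and $u=1$, the sets $W_n$ in Lemma 5.4 are coanalytic. That lemma and the proof of Theorem 5.5 then go through with $I=\Theta$.

For Theorem 5.6, only the implication from (1) to (2) used (SC). Enlarge $S$ to contain $S_1$, take $\Gamma$ from Lemma 7.1, and intersect it with $X_1\times A$. It suffices to prove the conclusion of Lemma 4.2(1) for all $g_1,\dots,g_m\in\mathcal K(\Gamma)$ and nonempty finite $F\subseteq S$. Saturation then applies to (5.2), with its first line restricted to $S$.

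We use facial reduction, in the manner of [6]. Let $C$ be the cone generated by the $g_i$, and put $I_0=\Theta$. As long as some $p_{j+1}\in C$ is nonpositive and not identically zero on $I_j$, choose one and put
$$I_{j+1}=I_j\cap\{p_{j+1}=0\}.$$
The chosen functions form a chain, so every $I_j$ contains $S$.

This process terminates. The set of $i$ for which $g_i$ is finite on $I_j$ increases with $j$, so it is eventually constant. Only these $g_i$ can have positive coefficients in $p_{j+1}$. From then on, the span of their restrictions to $I_j$ loses dimension at each step. On the final set $I_j$, the cone $C$ is safe, and Lemma 4.2 gives the required $\pi$.

$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1)$ By subtracting a Borel subset of maximal measure, it suffices to show that a $\mathbf\Sigma^1_2$ set $E\subseteq(0,1)$ of inner measure zero is null. Put $Q=(0,1)\times\mathbb N^{\mathbb N}$, and write $E$ as the projection of a coanalytic set $C\subseteq Q$. The nonempty analytic set $Q\setminus C$ is the range of a continuous map $h$ on $\mathbb N^{\mathbb N}$. For $\sigma\in\mathbb N^{\mathbb N}$, put
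$$K_\sigma=h(\{\tau:\tau\le\sigma\text{ coordinatewise}\}).$$
A diagonal subsequence argument shows that $\{(\sigma,b):b\in K_\sigma\}$ is closed.

Let $X=(0,1)$ with Lebesgue measure, and let $A$ be $Q$ together with an isolated point $a_0$. The parameters are triples $\theta=(J,\sigma,n)$, where $J\subseteq(0,1)$ is a nonempty open rational interval and $n\in\mathbb N$. Put
$$f_\theta=\frac{1_J}{|J|},\qquad \ell(\theta,a_0)=1,\qquad \ell(\theta,(v,y))=n\,1\{v\notin J\text{ or }(v,y)\in K_\sigma\}.$$
This is a Borel problem. We show that $\delta_0\equiv[a_0]$ is admissible.

Suppose that $r(\cdot,\gamma)\le1$. Letting $n\to\infty$ and varying $J$ shows that, $\gamma$-almost surely, an action $(v,y)\in Q$ taken at $x$ has $v=x$. Let $\mu$ be the restriction to $Q$ of the action marginal of $\gamma$. Its first marginal is then at most Lebesgue measure. Every compact subset of $C$ projects to a compact subset of $E$, which is null. Since $C$ is universally measurable, $\mu(C)=0$.

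Taking $J=(0,1)$ and $n\to\infty$ also gives $\mu(K_\sigma)=0$ for every $\sigma$. By the Jankov–von Neumann theorem [16, Thm. 18.1], $h$ has a universally measurable right inverse on its range. Hence $\mu$ is the image under $h$ of a finite measure on $\mathbb N^{\mathbb N}$. That measure is tight, and every compact subset of $\mathbb N^{\mathbb N}$ is bounded by some $\sigma$. Thus $\mu=0$ and $\gamma=\gamma_0$, proving admissibility.

Now let $x\in E$, and choose $y$ with $(x,y)\in C$. Then $f_\theta(x)\ell(\theta,(x,y))=0$ for every $\theta$. Under any hyperfinite prior with $m_\Pi(x)>0$, this action has posterior risk $0$, whereas $a_0$ has posterior risk $1$. By (3), $E$ is null. ∎

The loss in this construction is upper semicontinuous. Provided ZFC is consistent, it therefore cannot prove Theorem 5.6 with "upper" in place of "lower" in (SC)(a).

## 8. Some examples

The first example shows that the priors allowed by Theorems 3.1 and 3.2 need not have either of our posterior properties.

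**Example 8.1.** Observe $x\sim\mathcal N(\mu,\sigma^2)$, and test $\theta_0=(0,1)$ against all other $(\mu,\sigma)$ under $0$–$1$ loss. Let $\delta_0$ always accept.

Choose a positive infinitesimal $\tau$, a hyperfinite prior $\Pi_1$ charging every standard parameter, and a hyperfinite set $H\supseteq\mathbb R$ of size $h$. Let $\Pi_2$ be uniform on $\{(\mu,\tau^2/h):\mu\in H\}$, and put
$$\Pi=(1-2\tau)[\theta_0]+\tau\Pi_1+\tau\Pi_2.$$
Then $r(\Pi,\delta_0)\le2\tau$. A standard test of positive size has noninfinitesimal Bayes risk, and a test of size zero has the same risk function as $\delta_0$. So $\delta_0$ is exactly Bayes under a prior charging every parameter. At every real $x$, however,
$$L_\Pi(x,\text{accept})\ge\frac1{\tau\sqrt{2\pi}},\qquad L_\Pi(x,\text{reject})\le1.$$
The posterior probability of the accepted hypothesis is always infinitesimal.

The remaining examples show that the qualifications in Section 5 are needed.

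**Example 8.2** (compactness in Theorem 5.7). This is a variant of the familiar game of naming the larger integer. Let $X$ be a point, $\Theta=\mathbb N$ and $A=\mathbb N\cup\{a_0\}$. Put $\ell(\theta,a)=1\{a\le\theta\}$ for $a\in\mathbb N$, and $\ell(\theta,a_0)=1/2$. The risk of every procedure other than $[a_0]$ tends to a limit above $1/2$ as $\theta\to\infty$, so $[a_0]$ is admissible. Under every hyperfinite prior, some action in ${}^*\mathbb N$ has posterior risk zero.

**Example 8.3** (the weighting in Theorem 5.5). Observe $x\sim\mathrm{Bernoulli}(\theta)$ with $0<\theta<1$. Let $A=\{0,1\}$ and $\ell(\theta,a)=a$. The procedure $\delta_0(x)=[x]$ has risk $\theta$, so it is extended admissible. Its excess posterior risk at $x=1$ equals one under every prior.

**Example 8.4** (countability in Theorem 5.6(2)). Let every $P_\theta$ be uniform on $[0,1]$, and consider testing under $0$–$1$ loss. Take one null parameter and one alternative parameter with density $1$. For each $t\in[0,1/2]$, add a null parameter $t$ with density $1\{x\ne t\}$. Every test is admissible. Let $\delta_0$ accept exactly on $[0,1/2]$.

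Write $p$ for the total prior mass of the null hypothesis. Exact posterior optimality requires $p\le1-p$ at observations $x>1/2$, and $p-\Pi\{x\}\ge1-p$ at almost every $x\le1/2$. Hence $\Pi\{x\}=0$ for almost every such $x$. Exact posterior optimality cannot be combined here with charging every parameter.

## 9. Miscellaneous remarks

(i) Theorem 4.3 applies to all models, but the posterior theorems are proved only for dominated ones. Without densities, the posterior at a single observation has no canonical meaning. We do not know a satisfactory formulation in that generality.

(ii) If $r_0$ is infinite at some but not all parameters, admissibility and extended admissibility pass to the problem with parameter space $\{r_0<\infty\}$. Section 5 applies to that problem, with full sets defined by its parameters.

(iii) Posterior optimality alone does not imply admissibility. Under a normal prior with infinite variance, the posterior mean of a normal location parameter is infinitely close to every standard observation $x$. Thus $x$ is the best standard estimate under squared error in every dimension. It would be useful to find a condition on posteriors, perhaps involving nonstandard observations, that can replace exact Bayes optimality in Theorem 5.6.

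## References

1. K. J. Arrow, E. W. Barankin and D. Blackwell. Admissible points of convex sets. In *Contributions to the Theory of Games II*, Princeton, 1953.
2. M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer. Optimal and better transport plans. *J. Funct. Anal.* 256 (2009). arXiv:0802.0646.
3. M. Beiglböck and C. Griessler. A land of monotone plenty. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 19 (2019). arXiv:1404.7054.
4. J. O. Berger and C. Srinivasan. Generalized Bayes estimators in multivariate problems. *Ann. Statist.* 6 (1978).
5. A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26 (1955).
6. J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A* 30 (1981).
7. L. D. Brown. A complete class theorem for statistical problems with finite sample spaces. *Ann. Statist.* 9 (1981).
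8. L. D. Brown. *Fundamentals of Statistical Exponential Families*. IMS, 1986.
9. H. Duanmu and D. M. Roy. On extended admissible procedures and their nonstandard Bayes risk. *Ann. Statist.* 49 (2021). Section numbers refer to arXiv:1612.09305.
10. H. Duanmu, D. M. Roy and D. Schrittesser. Admissibility is Bayes optimality with infinitesimals. arXiv:2112.14257.
11. H. Duanmu, D. M. Roy and D. Schrittesser. Statistical minimax theorems via nonstandard analysis. arXiv:2212.13250.
12. P. R. Halmos and L. J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* 20 (1949).
13. D. Heath and W. Sudderth. On finitely additive priors, coherence, and extended admissibility. *Ann. Statist.* 6 (1978).
14. T. Jech. *Set Theory*, 3rd ed. Springer, 2003.
15. A. Kambhampati. A lexicographic characterization of admissibility. arXiv:2612.33597.
16. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
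17. H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67 (1984).
18. L. Le Cam. An extension of Wald's theory of statistical decision functions. *Ann. Math. Statist.* 26 (1955).
19. T. K. Matthes and D. R. Truax. Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38 (1967).
20. J. Sacks. Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34 (1963).
21. M. J. Schervish, T. Seidenfeld, R. B. Stern and J. B. Kadane. What finite-additivity can add to decision theory. *Stat. Methods Appl.* 29 (2020).
22. C. Stein. A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* 26 (1955).
23. A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## Appendix A. Proof of Lemma 5.2

The argument is a tree version of Choquet's capacitability argument. For the coanalytic case we use two theorems about the inner models $L[\xi]$, where $\xi$ is a real [14, Chs. 25–26].

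- **Shoenfield.** A subset of $(2^\omega)^{k}$ that is $\Pi^1_1$ in $\xi$ is the projection of the branches of a tree on $2^{k}\times\omega_1$ belonging to $L[\xi]$.
- **Solovay.** Under (LM), for every real $\xi$, the union of all Lebesgue-null Borel sets coded in $L[\xi]$ is null.

By Borel embedding, assume that $E=Y=2^\omega$. We may also assume that $W$ is nonempty. Write $W$ as the projection of the branches of a tree $T$ on $2^{n+1}\times\kappa$. In the Borel case, take $\kappa=\omega$. In the coanalytic case, take $\kappa=\omega_1$ and $T\in L[\xi]$, where $\xi$ codes $W$ and the values of $\mu$ on cylinders.

A node $s$ of length $m$ determines cylinders $B_1(s),\dots,B_n(s)\subseteq2^\omega$ of length $m$. Let
$$H=\{u\in L^2(\mu):0\le u\le1\}.$$
In the coanalytic case, $H$ and the sets $U_s$ below are formed inside $L[\xi]$, and Step 2 is carried out there.

**Step 1: covering functions.** We construct closed convex sets $U_s\subseteq H$, for $s\in T$, with these properties:

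- (U1) If $u\in H$ is a step function on the cylinders of length $|s|$ and $\sum_i u(B_i(s))\ge1$, then $u\in U_s$.
- (U2) If $u\in H$ belongs to $U_t$ for every child $t$ of $s$, then $u\in U_s$.
- (U3) If $0\in U_\emptyset$, then alternative (1) holds.

Say that $u$ *covers $s$ off $N$* if $\sum_i u(z_i)\ge1$ whenever $(z,y)$ is the projection of a branch through $s$ and no $z_i$ lies in $N$.

In the Borel case, let $U_s$ consist of the $u$ having a representative that covers $s$ off some Borel null set. This set is convex. It is closed because $L^2$-convergent sequences have almost everywhere convergent subsequences. Properties (U1) and (U3) are immediate, and (U2) holds because $s$ has countably many children.

In the coanalytic case, let $U_s^0$ be the closed convex hull of the functions in (U1). For ordinals $\alpha>0$, define
$$U_s^\alpha=\overline{\operatorname{conv}}\ \bigcup_{\beta<\alpha}\Big(U_s^\beta\cup\bigcap_{t\text{ child of }s}U_t^\beta\Big),$$
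where an empty intersection means $H$. This increasing recursion stabilizes at a family $(U_s)$ satisfying (U1) and (U2).

To check (U3), return to the full universe. Let $N$ be the union of the $\mu$-null Borel sets coded in $L[\xi]$. The measure $\mu$ is the image of Lebesgue measure under a quantile map $\phi$ coded in $L[\xi]$. By Solovay's theorem, $\phi^{-1}(N)$ lies in a Borel null set. The image under $\phi$ of the complement of that set is analytic, has $\mu$-measure one, and misses $N$. Thus $N$ lies in a Borel $\mu$-null set.

For $z\notin N$ and $u\in H$, all Borel representatives of $u$ coded in $L[\xi]$ agree at $z$. We claim, by induction on $\alpha$, that every $u\in U_s^\alpha$ covers $s$ off $N$. The step functions in (U1) do so. A function covering every child of $s$ covers $s$, and convex combinations preserve covering. Finally, each point of a closure formed in $L[\xi]$ is an almost everywhere limit of a sequence belonging to $L[\xi]$. The exceptional set is coded there, so the convergence holds off $N$. This proves the claim and (U3).

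**Step 2: finite measures on the tree.** Suppose that alternative (1) fails, so that $0\notin U_\emptyset$. Since $U_\emptyset$ is closed and $\|u\|_2^2\le\int u\,d\mu$ on $H$, there is $c>0$ such that $U_\emptyset$ misses
$$H_c=\Big\{u\in H:\int u\,d\mu\le c\Big\}.$$
Call a set $F$ of nodes *large* if $H_c\cap\bigcap_{s\in F}U_s=\emptyset$. The set containing only the root is large. By (U2), the children of the members of a large set form a large set. All the $U_s$ and $H_c$ are weakly compact, so every large set has a finite large subset.

We can therefore choose finite large sets $F_m$ of nodes of length $m$, with each member of $F_{m+1}$ a child of a member of $F_m$. Consider the linear program of maximizing $\sum_{s\in F_m}\rho_s$ over $\rho_s\ge0$, subject to
$$\sum_{s\in F_m}\rho_s\,\#\{i:B_i(s)=B\}\le\mu(B)\quad\text{for every cylinder }B\text{ of length }m.\tag{A.1}$$
Its dual minimizes $\int u\,d\mu$ over nonnegative step functions with $\sum_i u(B_i(s))\ge1$ for all $s\in F_m$. For such $u$, (U1) gives $u\wedge1\in\bigcap_{s\in F_m}U_s$, and so $\int u\,d\mu>c$. By linear programming duality, there are weights $\rho^m$ on $F_m$ satisfying (A.1), with total mass in $[c,1]$.

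**Step 3: passage to the limit.** For $m\ge k$, restricting nodes carries $\rho^m$ to weights on $F_k$ that satisfy (A.1) at level $k$. Along a diagonal subsequence, these weights converge for every $k$. The limits are consistent, so they define a measure of mass at least $c$ on the compact set of branches passing through every $F_k$.

Project this measure to $(2^\omega)^{n+1}$. Its image is concentrated on a compact subset of $W$. By (A.1), each of the first $n$ marginals is at most $\mu$ on cylinders, and hence on all Borel sets. This is alternative (2). ∎
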